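# A SHORT CONVERGENCE PROOF FOR COUPLED KRASNOSELSKII–MANN AND HALPERN-TYPE ITERATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Ogwo, Iyiola and Shehu introduced two iterations, each coupling a pair of sequences, for a nonexpansive mapping that has a fixed point in a real Hilbert space. We give short, self-contained proofs of both of their convergence theorems under the original hypotheses. When the coupling weights stay away from 0 and 1, the first iteration converges weakly to a fixed point. The second converges strongly to the fixed point nearest the anchor, provided also that the anchoring weights lie in $[0,1]$, tend to zero and have divergent sum. The strong convergence proof consists of the parallelogram law, a penalty inequality and a linear recursion. It uses no boundedness estimate for the iterates and no subsequence of them.

**Keywords.** Nonexpansive mappings, Krasnoselskii–Mann iteration, Halpern iteration, Quadratic penalty.

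**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J25.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $T:H\to H$ is *nonexpansive*, that is, $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in H$. We are concerned with approximating a point of the set

$$F(T):=\{x\in H: Tx=x\},$$

which is assumed to be nonempty.

Two classical methods address this problem. The iteration of Krasnoselskii [10] and Mann [12],

$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kTx_k, \tag{1.1}$$

converges weakly when the weights $\alpha_k\in(0,1)$ stay away from 0 and 1. The iteration of Halpern [8],

$$x_{k+1}=\beta_kx_0+(1-\beta_k)Tx_k, \tag{1.2}$$

is designed for strong convergence. Chidume and Chidume [5] and Suzuki [16] showed that the conditions $\beta_k\in[0,1]$, $\beta_k\to0$ and $\sum_k\beta_k=\infty$ suffice when $T$ in (1.2) is replaced by $(1-\lambda)I+\lambda T$ with $0<\lambda<1$. Results of this kind are now commonly proved by examining the indices at which the error fails to decrease, using the lemma of Maingé [11] or its reformulation by Saejung and Yotkaew [15]. See [2] for a general theorem on strongly quasi-nonexpansive sequences of mappings, and [3, Lemma 3.1] for a recent variant of the subsequence argument.

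Ogwo, Iyiola and Shehu [13] added a second sequence to each of (1.1) and (1.2). They obtained a weak convergence theorem [13, Theorem 3.3] and a strong convergence theorem [13, Theorem 3.7], and we know of no other proofs of these results. Their proof of the second theorem first bounds the iterates. It then applies a lemma of Saejung–Yotkaew type, which requires a chain of limits along a subsequence and along a further, weakly convergent subsequence. One of those limits is asserted without derivation (see Remark 3.7).

Our purpose is to replace this argument by a direct one, based on two observations.

1. In terms of the half-sum and half-difference of the two sequences, a step of either algorithm has the same simple form. The parallelogram law then gives the descent inequality, and two consecutive half-differences bound the fixed point residual.
2. The error caused by the anchor is at most $\varepsilon$ plus a constant times the squared residual. It enters with the factor $\beta_k\to0$, so the descent eventually absorbs the residual term.

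What remains is the recursion $V_{k+1}-\varepsilon\le(1-\beta_k)(V_k-\varepsilon)$, which can simply be iterated. The main gain is in the strong convergence theorem. The weak one follows from the first observation and, as in [13], the argument of Opial [14].

Several ingredients are known. The algorithms, the theorems and the idea of adding the squared errors of the two sequences come from [13]. Lemma 2.1 is Browder's demiclosedness principle [4]. Lemma 2.2 is an instance of the quadratic penalty principle, which goes back to Courant [6]. Its closest relative in fixed point theory is the $\varepsilon$–$\delta$ form of the projection inequality used in proof mining by Kohlenbach [9] and by Ferreira, Leuştean and Pinto [7, Section 2]. Adding a multiple of a squared difference to a Lyapunov function is familiar from inertial methods [1]. Our contribution is to combine these devices so that no asymptotic analysis of the iterates is needed before the final recursion.

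Section 2 proves three short lemmas. Section 3 states the algorithms and proves the two theorems, and Section 4 concludes.

## 2. PRELIMINARIES

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We use three textbook facts: bounded sequences in $H$ have weakly convergent subsequences, weakly convergent sequences are bounded, and closed balls are weakly closed. As usual, $P_{F(T)}x_0$ denotes the point of the closed convex set $F(T)$ nearest to $x_0$. We also use the identity

$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2, \tag{2.1}$$

whose case $\lambda=\frac12$ is the parallelogram law.

**Lemma 2.1.** *If $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$, then $Ty=y$.*

*Proof.* We have

$$\|y-Ty\|^2=\|y_n-Ty\|^2-\|y_n-y\|^2-2\langle y_n-y,\,y-Ty\rangle .$$

Since $\|y_n-Ty\|\le\|y_n-Ty_n\|+\|y_n-y\|$ and $\{y_n\}$ is bounded, the upper limit of the right-hand side is at most 0. $\square$

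**Lemma 2.2.** *Let $x_0\in H$ and $p=P_{F(T)}x_0$. For every $\varepsilon>0$ there is $C>0$ such that*

$$\|x_0-p\|^2-\|x_0-y\|^2\le\varepsilon+C\|y-Ty\|^2\qquad\text{for all }y\in H. \tag{2.2}$$

*Proof.* Otherwise, for each $n\ge1$ there is $y_n$ with

$$\|x_0-y_n\|^2+n\|y_n-Ty_n\|^2<\|x_0-p\|^2-\varepsilon .$$

Then $y_n-Ty_n\to0$, and all $y_n$ lie in one closed ball with center $x_0$ and radius less than $\|x_0-p\|$. A weak cluster point of $\{y_n\}$ lies in this ball, and it is a fixed point by Lemma 2.1. This contradicts the choice of $p$. $\square$

**Lemma 2.3.** *Let $R:H\to H$ be nonexpansive with $Rp=p$, and let $m,e,v,h\in H$ satisfy*

$$m+e=R(v+h),\qquad m-e=v-h .$$

*Then*

$$\|m-p\|^2+\|e\|^2\le\|v-p\|^2+\|h\|^2, \tag{2.3}$$

$$\|v-Rv\|^2\le8\big(\|e\|^2+\|h\|^2\big). \tag{2.4}$$

*Proof.* Add $\|m-p+e\|^2\le\|v-p+h\|^2$ to $\|m-p-e\|^2=\|v-p-h\|^2$ and apply the parallelogram law to both sides. This gives (2.3). Subtracting the two hypotheses gives $R(v+h)-v=2e-h$. Hence

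$$\|Rv-v\|\le\|Rv-R(v+h)\|+\|2e-h\|\le2\|e\|+2\|h\|,$$

and (2.4) follows on squaring. $\square$

## 3. PROPOSED PROOFS

We begin with the iteration that has no anchor.

**Assumption 3.1.** The mapping $T$ is nonexpansive, $F(T)\ne\emptyset$, and $0<a\le\alpha_k\le b<1$ for all $k$.

**Algorithm 3.2** ([13, Algorithm 3.2]). Choose $x_0,z_0\in H$ and, for $k\ge0$, set

$$\begin{cases}y_k=(1-\alpha_k)x_k+\alpha_kz_k,\\ x_{k+1}=(1-\alpha_k)y_k+\alpha_kTy_k,\\ z_{k+1}=(1-\alpha_k)z_k+\alpha_kx_k.\end{cases} \tag{3.1}$$

**Theorem 3.3.** *Under Assumption 3.1, the sequences $\{x_k\}$ and $\{z_k\}$ of Algorithm 3.2 converge weakly to the same point of $F(T)$.*

*Proof.* Put

$$m_k=\tfrac12(x_k+z_k),\qquad e_k=\tfrac12(x_k-z_k),\qquad\theta_k=1-2\alpha_k,$$

and note that $q:=\sup_k\theta_k^2<1$. With the nonexpansive mapping $T_k=(1-\alpha_k)I+\alpha_kT$, (3.1) becomes

$$m_{k+1}+e_{k+1}=T_k(m_k+\theta_ke_k),\qquad m_{k+1}-e_{k+1}=m_k-\theta_ke_k .$$

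For every $p\in F(T)$, (2.3) gives

$$\|m_{k+1}-p\|^2+\|e_{k+1}\|^2\le\|m_k-p\|^2+\|e_k\|^2-(1-q)\|e_k\|^2 .$$

Hence $e_k\to0$ and $\|m_k-p\|$ converges. By (2.4),

$$a^2\|m_k-Tm_k\|^2\le\|m_k-T_km_k\|^2\le8\big(\|e_k\|^2+\|e_{k+1}\|^2\big)\to0 .$$

So, by Lemma 2.1, every weak cluster point of the bounded sequence $\{m_k\}$ lies in $F(T)$. If $p$ and $p'$ are two such points, then

$$2\langle m_k,p'-p\rangle=\|m_k-p\|^2-\|m_k-p'\|^2+\|p'\|^2-\|p\|^2$$

converges. Thus $\langle p,p'-p\rangle=\langle p',p'-p\rangle$, that is, $p=p'$. Therefore $m_k\rightharpoonup p\in F(T)$, and $x_k=m_k+e_k$ and $z_k=m_k-e_k$ have the same weak limit. $\square$

**Strong convergence.** We now turn to the anchored iteration.

**Assumption 3.4.**

(i) The mapping $T$ is nonexpansive and $F(T)\neq\emptyset$.

(ii) $\beta_k\in[0,1]$, $\beta_k\to0$ and $\sum_k\beta_k=\infty$.

(iii) $\gamma_k\in[0,1]$ and $0<\liminf_k\gamma_k\le\limsup_k\gamma_k<1$.

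The condition $\beta_k\in[0,1]$ is tacit in [13], where it is needed to apply Lemmas 2.5 and 2.6 of that paper.

**Algorithm 3.5** ([13, Algorithm 3.5]). Choose $x_0,s_0\in H$ and, for $k\ge0$, set

$$\begin{cases}w_k=(1-\gamma_k)x_k+\gamma_ks_k,\\ x_{k+1}=T\big(\beta_kx_0+(1-\beta_k)w_k\big),\\ s_{k+1}=\beta_kx_0+(1-\beta_k)\big((1-\gamma_k)s_k+\gamma_kx_k\big).\end{cases} \tag{3.2}$$

**Theorem 3.6.** *Under Assumption 3.4, the sequences $\{x_k\}$ and $\{s_k\}$ of Algorithm 3.5 converge strongly to $p=P_{F(T)}x_0$.*

*Proof.* Put

$$m_k=\tfrac12(x_k+s_k),\qquad e_k=\tfrac12(x_k-s_k),$$

$$v_k=\beta_kx_0+(1-\beta_k)m_k,\qquad\theta_k=(1-\beta_k)(1-2\gamma_k).$$

Then (3.2) becomes

$$m_{k+1}+e_{k+1}=T(v_k+\theta_ke_k),\qquad m_{k+1}-e_{k+1}=v_k-\theta_ke_k,$$

so Lemma 2.3 applies with $h=\theta_ke_k$, where $|\theta_k|\le1$. By Assumption 3.4 (iii), we can fix $\rho$ with $\limsup_k\theta_k^2<\rho<1$. It suffices to prove that

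$$V_k:=\|m_k-p\|^2+\rho\|e_k\|^2\to0 .$$

Let $\varepsilon>0$ and take $C$ from Lemma 2.2. We use in turn (2.1), the equality $\|x_0-v_k\|=(1-\beta_k)\|x_0-m_k\|$, and (2.2) together with (2.4):

$$\begin{aligned}\|v_k-p\|^2&=(1-\beta_k)\|m_k-p\|^2+\beta_k\big(\|x_0-p\|^2-(1-\beta_k)\|x_0-m_k\|^2\big)\\ &\le(1-\beta_k)\|m_k-p\|^2+\beta_k\big(\|x_0-p\|^2-\|x_0-v_k\|^2\big)\\ &\le(1-\beta_k)\|m_k-p\|^2+\beta_k\varepsilon+8C\beta_k\big(\|e_k\|^2+\|e_{k+1}\|^2\big).\end{aligned}$$

Inserting this in (2.3) gives

$$\|m_{k+1}-p\|^2+(1-8C\beta_k)\|e_{k+1}\|^2\le(1-\beta_k)\|m_k-p\|^2+(\theta_k^2+8C\beta_k)\|e_k\|^2+\beta_k\varepsilon . \tag{3.3}$$

Since $\beta_k\to0$, there is $N$ such that $1-8C\beta_k\ge\rho$ and $\theta_k^2+8C\beta_k\le(1-\beta_k)\rho$ for all $k\ge N$. For these $k$, (3.3) yields

$$V_{k+1}-\varepsilon\le(1-\beta_k)(V_k-\varepsilon).$$

Hence, for $n>N$,

$$V_n-\varepsilon\le(V_N-\varepsilon)\prod_{k=N}^{n-1}(1-\beta_k).$$

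The product tends to 0 because $\sum_k\beta_k=\infty$. Thus $\limsup_nV_n\le\varepsilon$ for every $\varepsilon>0$, and so $V_n\to0$. $\square$

**Remark 3.7.** Write $u_k=\beta_kx_0+(1-\beta_k)w_k$. In [13, (3.20)], the limit $u_{k_i}-Tu_{k_i}\to0$ along the chosen subsequence is attributed to boundedness, nonexpansiveness and the parameter conditions, with no further argument. The descent term available there controls only $x_k-s_k$, which by itself does not control the residual. For example, take $T=-I$ and a single step with $\beta_k=0$ and $x_k=s_k=y\ne0$. Then $x_{k+1}=-y$ and $s_{k+1}=y$. The sum of the squared distances to the fixed point 0 is unchanged, although $\|u_k-Tu_k\|=2\|y\|$. The residual appears in the *next* difference $e_{k+1}$. This is why (2.4) involves two differences and why $V_k$ carries a weight $\rho<1$.

## 4. CONCLUSION

Both convergence theorems of [13] follow, under their original hypotheses, from one estimate for the half-sum and half-difference of the iterates. For the anchored algorithm, the penalty inequality (2.2) turns this estimate into a linear recursion. This removes the boundedness lemma, the subsequence lemma and the limits along subsequences of the iterates. Weak compactness enters that proof only through Lemma 2.2, which concerns $T$ and $x_0$ and not the algorithm. The lemma gives no explicit value for $C$, and we claim no rate of convergence.

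## REFERENCES

[1] F. Alvarez and H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Analysis*, 9:3–11, 2001.

[2] K. Aoyama, Y. Kimura, and F. Kohsaka. Strong convergence theorems for strongly relatively nonexpansive sequences and applications. *Journal of Nonlinear Analysis and Optimization*, 3:67–77, 2012.

[3] P. Barros, V. Guigues, R. Behling, and L.-R. Santos. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451, 2026.

[4] F. E. Browder. Semicontractive and semiaccretive nonlinear mappings in Banach spaces. *Bulletin of the American Mathematical Society*, 74:660–665, 1968.

[5] C. E. Chidume and C. O. Chidume. Iterative approximation of fixed points of nonexpansive mappings. *Journal of Mathematical Analysis and Applications*, 318:288–295, 2006.

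[6] R. Courant. Variational methods for the solution of problems of equilibrium and vibrations. *Bulletin of the American Mathematical Society*, 49:1–23, 1943.

[7] F. Ferreira, L. Leuştean, and P. Pinto. On the removal of weak compactness arguments in proof mining. *Advances in Mathematics*, 354:106728, 2019. arXiv:1810.01508.

[8] B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society*, 73:957–961, 1967.

[9] U. Kohlenbach. On quantitative versions of theorems due to F. E. Browder and R. Wittmann. *Advances in Mathematics*, 226:2764–2795, 2011.

[10] M. A. Krasnoselskii. Two remarks on the method of successive approximations. *Uspekhi Matematicheskikh Nauk*, 10:123–127, 1955.

[11] P.-E. Maingé. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Analysis*, 16:899–912, 2008.

[12] W. R. Mann. Mean value methods in iteration. *Proceedings of the American Mathematical Society*, 4:506–510, 1953.

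[13] G. N. Ogwo, O. S. Iyiola, and Y. Shehu. New convergent Krasnoselskii-Mann and Halpern-type iterations for fixed point problems. *Fixed Point Methods and Optimization*, 2025.

[14] Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bulletin of the American Mathematical Society*, 73:591–597, 1967.

[15] S. Saejung and P. Yotkaew. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Analysis*, 75:742–750, 2012.

[16] T. Suzuki. A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. *Proceedings of the American Mathematical Society*, 135:99–106, 2007.
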